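# Second order support functions can miss every strict minimum of a convex vector problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiménez and Novo gave a sufficient condition for strict local minimality of order 2 in terms of scalar support functions. We determine how much smoothness makes it necessary for finite-dimensional unconstrained convex problems. A Lipschitz derivative is enough. For every weaker concave modulus of continuity of the derivative, we construct a convex problem with two variables and two objectives whose minimal points form a curve and are all strict of order 2, while none satisfies the condition. At none of them does any $C^{1,1}$ scalarization grow quadratically. We also measure the loss. In a convex problem with $p\ge2$ objectives, a quadratically augmented weighted sum grows at least like $r^2/\log^{1+\eta}(1/r)$, for every $\eta>0$, at each strict minimum of order 2 whose value lies outside a set of zero $(p-1)$-dimensional measure. An example with three variables and two objectives excludes every exponent of the logarithm below 1.

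*Keywords:* Vector optimization; Strict local minimum; Support function; Scalarization; Quadratic growth

## 1. Introduction

Multiplier rules establish the minimality of a point of a vector problem by passing to a scalar function. For convex problems, separation shows that every minimal point minimizes a weighted sum of the objectives. Stability analysis and numerical methods also require a rate of growth, so it matters whether the scalar function inherits that rate.

Strict minima of order $m$ for vector problems were introduced by Jiménez [10]. Building on Hestenes [8], Jiménez and Novo [11] characterized those of order 1 and obtained a sufficient condition for order 2 by means of support functions, which may vary with the critical direction. Their condition requires only first order directional derivatives of the objective. For $C^{1,1}$ data, Ginchev, Guerraggio and Rocca [4,5] studied multiplier conditions of Dini type and their reversal, and Bednařík and Pastor [2] weakened this regularity to $\ell$-stability. For arbitrary nonsmooth data or general constraint sets we refer to [3,9]. Weighted sums of strongly convex objectives, which always grow quadratically, are used to describe the minimal set in [7,14].

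Here we show that the condition of [11] can fail at *every* minimal point of an unconstrained convex problem, although all these points are strict of order 2 with a common constant (Theorem 5.1). This happens with any $n\ge2$ variables and $p\ge2$ objectives, and with any concave modulus of continuity of the derivative weaker than the Lipschitz one. With a Lipschitz derivative the condition is necessary for such problems, so the threshold is exact. The example also defeats all $C^{1,1}$ scalarizations, including augmented Lagrangians. We know of no earlier convex example in which the failure occupies the whole minimal set.

Finally, for convex problems we prove that a smooth scalarization loses at most a factor $\log^{1+\eta}$ at almost every value of a strict minimum of order 2. With three variables, one full logarithm can be lost everywhere (Theorems 6.1 and 6.2).

## 2. Notations and preliminaries

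We consider the problem
$$\min\{f(x):x\in M\},$$
where $f:\mathbb R^n\to\mathbb R^p$ and $M\subset\mathbb R^n$. The order is given by a closed convex pointed cone $D\subset\mathbb R^p$ with nonempty interior. Its positive polar $D^+$ also has nonempty interior. Norms are Euclidean, and $C$ denotes a constant that may change from line to line.

The function $f$ is *$D$-convex* if $\lambda f$ is convex for all $\lambda\in D^+$. It is then locally Lipschitz and directionally differentiable. We write $x_0\in\operatorname{lmin}(f,M)$ if $x_0\in M$ and no nearby $x\in M$ satisfies $f(x)-f(x_0)\in-D\setminus\{0\}$.

**Definition 2.1** [10]. A point $x_0\in M$ is a *strict local minimum of order 2*, written $x_0\in\operatorname{strl}(2,f,M)$, if there is $\alpha>0$ such that, for all $x\in M$ near $x_0$,
$$\operatorname{dist}\bigl(f(x)-f(x_0),-D\bigr)\ge\alpha|x-x_0|^2.\tag{2.1}$$

Let $T(M,x_0)$ be the contingent cone. As in [11], we put
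$$dF(x_0,v)=\lim_{(s,u)\to(0^+,v)}\frac{F(x_0+su)-F(x_0)}s,$$
$$d^2F(x_0,v)=\lim_{(s,u)\to(0^+,v)}\frac{F(x_0+su)-F(x_0)-s\,dF(x_0,u)}{s^2/2}.$$
A *critical direction* is a nonzero $v\in T(M,x_0)$ with $df(x_0,v)\in-D$.

**Definition 2.2.** Let $f$ be directionally differentiable at $x_0\in M$. We write $x_0\in\operatorname{cert}(f,M)$ if for each critical direction $v$ there are $\lambda\in D^+$ and a real function $F$, twice directionally differentiable at $x_0$, such that:

1. $F\le\lambda f$ on $M$ near $x_0$, with equality at $x_0$;
2. $dF(x_0,\cdot)\ge0$ on $T(M,x_0)$, and on $M-x_0$ near $0$;
3. $d^2F(x_0,v)>0$.

**Theorem 2.3** [11, Theorem 5.1]. $\operatorname{cert}(f,M)\subset\operatorname{strl}(2,f,M)$.

A *modulus* is a nonzero continuous concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. As $h\to0^+$, the quotient $\omega(h)/h$ either stays bounded or tends to infinity. We write $f\in C^{1,\omega}$ if $f$ is differentiable and $|\nabla f(x)-\nabla f(x')|\le C\omega(|x-x'|)$ whenever $|x-x'|\le1$.

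A function $\Theta$ has a *quadratic remainder* at $y_0$ if
$$\Theta(y)=\Theta(y_0)+\nabla\Theta(y_0)(y-y_0)+O(|y-y_0|^2).$$
This holds for $C^{1,1}$ functions, and also when the derivative is stable at $y_0$ in the sense of [11, Proposition 2.4].

## 3. Convex problems with a prescribed curve of minima

For a finitely supported probability measure $\mu$ on $\mathbb R$ with mean $t$, put
$$Jg=J_\mu g=\int g\,d\mu-g(t).$$
The function $G(s)=J_\mu(\,\cdot-s)_+$ is nonnegative, 1-Lipschitz and compactly supported. Whenever $g$ is continuous and $g''$ is a locally finite measure,
$$Jg=\int G\,g''.\tag{3.1}$$

**Definition 3.1.** Let $\gamma:\mathbb R\to\mathbb R^d$, and let $\psi:\mathbb R\to\mathbb R$ be convex. The pair $(\gamma,\psi)$ is *$A$-admissible* if $|J_\mu\gamma|\le A(J_\mu\psi)^{1/2}$ for all $\mu$.

**Remark 3.2.** (1) The constant is preserved by affine changes of variable and by passing to $(a\gamma,a^2\psi)$.

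(2) If $(\gamma_i,\psi_i)$ is $A_i$-admissible and $c_i\ge0$, then $(\sum c_i\gamma_i,\sum c_i\psi_i)$ is $(\sum c_iA_i^2)^{1/2}$-admissible, by the Cauchy–Schwarz inequality.

(3) It suffices to test measures with at most two atoms, since every $\mu$ is a convex combination of such measures with the same mean. Each such test involves at most three points. Hence a finite sum of $A$-admissible pairs whose first components have disjoint supports is $\sqrt3A$-admissible.

The next lemma gives a constant that does not depend on the number of summands.

**Lemma 3.3.** *Let $u_1,\dots,u_l$ and the convex functions $\psi_0,\dots,\psi_l$ have locally Lipschitz derivatives. Suppose that $N_j>0$, $N_{j+1}\ge4N_j$ and, almost everywhere,*
$$|u_j|\le B/N_j,\qquad |u_j''|\le BN_j\psi_{j-1}'',\qquad \psi_j''\ge\tfrac12\psi_{j-1}'',\qquad|\psi_j-\psi_{j-1}|\le N_j^{-2}.$$
*Then $(\sum u_j,\psi_l)$ is $19B$-admissible.*

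**Proof.** Fix $\mu$, put $\varepsilon=(J\psi_l)^{1/2}$, and let $i$ be the number of indices with $N_j\varepsilon<1$. Then
$$\sum_{j>i}|Ju_j|\le2B\sum_{j>i}N_j^{-1}\le3B\varepsilon,\qquad J\psi_i\le\varepsilon^2+2\sum_{j>i}N_j^{-2}\le4\varepsilon^2.$$
For $j\le i$, formula (3.1) gives
$$|Ju_j|\le BN_jJ\psi_{j-1}\le B4^{j-i}N_i\,2^{i-j+1}\,4\varepsilon^2\le8B2^{j-i}\varepsilon.$$
These terms add up to at most $16B\varepsilon$. □

For a differentiable convex $\psi$, write
$$\rho_\psi(t,h)=\psi(t+h)-\psi(t)-\psi'(t)h.$$
We now turn an admissible pair into a vector problem. That convex envelopes preserve first order smoothness is a known principle [6]; the short argument needed here is included.

**Proposition 3.4.** *Let $n,p\ge2$ and let $\omega$ be a modulus. Let $(\gamma,\psi)$ be 1-admissible, with $\gamma:\mathbb R\to\mathbb R^{n-1}$, $\psi\in C^1$, and, for all $t,h$,*
$$|\psi'|\le1,\qquad|\gamma(t+h)-\gamma(t)|^2\le|h|\omega(|h|),\qquad|\psi'(t+h)-\psi'(t)|\le2|h|+\omega(|h|).\tag{3.2}$$
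*Let $\Gamma$ be the graph of $\gamma$. There are a $D$-convex $f\in C^{1,\omega}$ and $e\in\operatorname{int}D$ with the following properties.*

(a) *$\operatorname{lmin}(f,\mathbb R^n)=\operatorname{strl}(2,f,\mathbb R^n)=\Gamma$, and (2.1) holds with one $\alpha>0$ for all $x_0\in\Gamma$ and $|x-x_0|\le1$.*

(b) *Fix $t_0$ and put $x_h=(t_0+h,\gamma(t_0+h))$. Then $\nabla f(x_0)$ vanishes on $\{0\}\times\mathbb R^{n-1}$, $|f(x_h)-f(x_0)|\le C|h|$, and*
$$f(x_h)-f(x_0)=\nabla f(x_0)(x_h-x_0)+\rho_\psi(t_0,h)e.\tag{3.3}$$

(c) *If $\Theta:\mathbb R^p\to\mathbb R$ has a quadratic remainder at $f(x_0)$ and $\Theta\circ f$ has a local minimum at this point $x_0$, then*
$$\Theta(f(x_h))-\Theta(f(x_0))=O\bigl(h^2+\rho_\psi(t_0,h)\bigr).$$

**Proof.** Put $\Omega(h)=2\int_0^{|h|}\omega$. By concavity, $\Omega(h)\ge|h|\omega(|h|)$ and $\Omega'$ has modulus of continuity $4\omega$. Define
$$\Phi(t,w)=\inf_{s\in\mathbb R}\bigl\{\psi(t)+|w-\gamma(s)|^2+\Omega(t-s)\bigr\}.$$
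By (3.2),
$$\tfrac12|w-\gamma(t)|^2\le\Phi(t,w)-\psi(t)\le|w-\gamma(t)|^2.$$
Let $\varphi$ be the convex envelope of $\Phi$. If $(t,w)=\sum\theta_i(t_i,w_i)$ is a convex combination and $\mu=\sum\theta_i\delta_{t_i}$, admissibility gives
$$\sum\theta_i\Phi(t_i,w_i)\ge\psi(t)+|J\gamma|^2+\tfrac12|w-\gamma(t)-J\gamma|^2.$$
Consequently,
$$\tfrac13|w-\gamma(t)|^2\le\varphi(t,w)-\psi(t)\le|w-\gamma(t)|^2.\tag{3.4}$$

Each function $g$ in the infimum defining $\Phi$ satisfies
$$g(x+z)+g(x-z)-2g(x)\le C|z|\bigl(|z|+\omega(|z|)\bigr),$$
with the same $C$. This inequality passes to $\Phi$. It then passes to $\varphi$, by translating all points of a convex combination by $\pm z$. Since $\varphi$ is convex, it is differentiable and its first order remainder obeys the same bound. For $|z|=|x'-x|$, convexity gives
$$(\nabla\varphi(x')-\nabla\varphi(x))z\le\varphi(x'+z)-\varphi(x)-\nabla\varphi(x)(x'+z-x).$$
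Hence $\varphi\in C^{1,\omega}$.

Choose $e\in\operatorname{int}D$ and $\lambda_0\in\operatorname{int}D^+$ with $\lambda_0e=1$. There is $C_0$ with $|y|\le C_0\lambda_0y$ on $D$. Take $b\in\ker\lambda_0$ with $|b|>C_0+|e|$, and define the $D$-convex function
$$f(t,w)=\varphi(t,w)e+tb.\tag{3.5}$$
We claim that, for some $c>0$,
$$\operatorname{dist}\bigl((\sigma+\theta)e+\tau b,-D\bigr)\ge c(\theta+|\tau|)\quad\text{if }\theta\ge0,\ |\sigma|\le|\tau|.\tag{3.6}$$
Indeed, suppose that the vector on the left belongs to $-D$. Applying $\lambda_0$ gives $-|\tau|\le\sigma+\theta\le0$, whence $|\tau||b|\le(C_0+|e|)|\tau|$. Thus $\tau=\sigma=\theta=0$. The claim follows by compactness and homogeneity.

For $x=(t,w)$, apply (3.6) with $\tau=t-t_0$, $\sigma=\psi(t)-\psi(t_0)$ and $\theta=\varphi(x)-\psi(t)$. When $|\tau|\le1$, (3.2) and (3.4) give $|x-x_0|^2\le C(\theta+|\tau|)$, which proves (2.1). If $x\notin\Gamma$, moving toward $(t,\gamma(t))$ strictly decreases $\varphi$, so $x$ is not a local minimum. This proves (a).

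By (3.4), $\nabla\varphi(x_0)=(\psi'(t_0),0)$ and $\varphi(x_h)=\psi(t_0+h)$, which gives (b). In (c), the functional $\lambda=\nabla\Theta(f(x_0))$ satisfies $\lambda\nabla f(x_0)=0$, so the estimate follows from (b). □

## 4. An admissible pair that is steep at every point

**Definition 4.1.** Let $g:\mathbb R\to\mathbb R$ be continuous and let $q$ be convex and $C^1$. A point $t$ is *$R$-steep* for $(g,q)$ if, for some $h$,
$$|g(t+h)-g(t)|^2>R\bigl(h^2+\rho_q(t,h)\bigr).\tag{4.1}$$

We use two elementary facts.

(S1) For piecewise smooth $g$ and $q$, the point $t$ is $R$-steep if the limits of the derivatives from one side of $t$ satisfy $(g')^2>R(1+q''/2)$.

(S2) If all points of a compact set are $R$-steep, finitely many values of $h$ serve a neighborhood of that set, with a uniform positive margin in (4.1). Steepness on this neighborhood therefore survives uniformly small changes of $g$ and $q'$.

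We seek an admissible pair $(\gamma,\psi)$ for which every point is $R$-steep for every $R$. For real $\gamma$, this forces $\psi'$ to be non-Lipschitz. Otherwise $\gamma$ would belong to the Zygmund class, that is, $\gamma(t+h)+\gamma(t-h)-2\gamma(t)=O(h)$, and its increments would be $O(h)$ at an interior extremum of $\gamma$ minus a chord.

We therefore make both functions oscillate. The first step borrows from Riesz products [18] and from the corrugations of Nash and Kuiper [12].

**Lemma 4.2.** *Let $q_0\in C^1$ vanish on $(-\infty,0]$ and satisfy $q_0''=\mathbf 1_{(0,1)}$. For each $R\ge1$ there is $c\in(0,1]$ with the following property. For every compact $K\subset(0,1)$ and $\eta>0$, there are $u,v\in C_c^\infty(0,1)$ such that:*

(a) *$q_0+v$ is convex and $(u,q_0+v)$ is 19-admissible;*

(b) *$|u|+|v'|\le\eta$ and $|v(t)|\le\frac14\min\{t,1-t\}^2$ on $[0,1]$;*

(c) *$1+u'\ge c$ and $(1+u')^2\ge4R(1+v'')$ on $K$.*

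**Proof.** Put $l=\lceil800R\rceil$ and $c=2^{-l}$. Choose compact intervals $K_0,\dots,K_l$ in $(0,1)$, each in the interior of the preceding one, with $K\subset K_l$. We construct $u_j,v_j$, supported in $K_{j-1}$, so that
$$S_j=1+\sum_{i\le j}u_i',\qquad Z_j=1+\sum_{i\le j}v_i''$$
satisfy $Z_j\ge2^{-j}$ on $(0,1)$ and
$$S_j\ge2^{-j},\qquad S_j^2/Z_j\ge1+j/200\quad\text{on }K_j.\tag{4.2}$$
These conditions hold for $j=0$.

At step $j$, write $S=S_{j-1}$ and $Z=Z_{j-1}$. On $K_{j-1}$ put $s=\sqrt Z/(8S)\le1/8$, and let $\theta'=\sqrt Z$. Take a smooth $0\le\chi\le1$, supported in the interior of $K_{j-1}$ and equal to 1 on $K_j$. Define
$$u_j=\frac{\chi\sin N\theta}{8N},\qquad v_j=-\frac{\chi}{N^2}\,\frac{2s\cos N\theta+(s^2/8)\cos2N\theta}{1+s^2/2}.$$
Uniformly as $N\to\infty$,
$$u_j'=\chi Ss\cos N\theta+O(1/N),\qquad u_j''=-\tfrac18\chi NZ\sin N\theta+O(1),$$
$$v_j''=\chi Z\left[\frac{(1+s\cos N\theta)^2}{1+s^2/2}-1\right]+O(1/N).$$
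The bracket has absolute value less than $1/3$. Hence, for large $N$,
$$Z_j\ge Z/2,\qquad|u_j|\le1/N,\qquad|u_j''|\le NZ,\qquad|v_j|\le N^{-2}.$$
On $K_j$ we also have $S_j\ge S/2$ and
$$\frac{S_j^2}{Z_j}=\frac{S^2}Z\Bigl(1+\frac{s^2}2\Bigr)+O(1/N)=\frac{S^2}Z+\frac1{128}+O(1/N).$$
Thus (4.2) holds for large $N$. Choose $N=N_j$ so large that, in addition, $N_j\ge4N_{j-1}$ if $j>1$, and
$$|u_j|+|v_j'|\le\eta/l,\qquad|v_j|\le\operatorname{dist}(K_0,\{0,1\})^2/(4l).$$

Then $u=\sum u_j$ and $v=\sum v_j$ satisfy (b) and (c). Lemma 3.3, with $\psi_j=q_0+\sum_{i\le j}v_i$, gives (a). □

The slope $1+u'$ stays positive on $K$, so this lemma does not deal with turning points. In the next construction each turning point is placed next to an interval of large slope and small curvature.

**Lemma 4.3.** *For every $T\ge1$ there is $A\ge1$ with the following property. For every $R\ge1$ there is $L$ such that, for all sufficiently large $N$, some pair $(g_N,q_N)$ with $q_N\in C^1$ satisfies:*

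(a) *it is $A$-admissible, $q_N(0)=0$ and $|q_N'|\le A$;*

(b) *every point of $[-T,T]$ is $R$-steep for it;*

(c) *$g_N$ is $L$-Lipschitz, $|g_N|\le L/N$, and*
$$|q_N'(t+h)-q_N'(t)|\le2|h|+L\min\{|h|,1/N\}.$$

**Proof.** *Step 1: a block.* Let $g_0$ be continuous, zero outside $[0,3]$, with slopes $1,-2,1$ on the three unit intervals. Take $c,u,v$ from Lemma 4.2, with $K$ and $\eta$ to be chosen later. Put
$$g_*(t)=g_0(t)+u(t)+u(t-2),\qquad q_*(t)=(q_0+v)(t)+(q_0+v)(t-2).$$
We show that this pair is 54-admissible for all choices of $K$ and $\eta$.

Fix $\mu$. For $i\in\{0,1,2,3\}$ put $m_i=\min\{G(i),1\}$. Integrate the inequality $G(s)\ge m_i-|s-i|$ against $q_*''$ over the subinterval of $[0,1]$ or $[2,3]$ that has length $m_i$ and endpoint $i$. By Lemma 4.2(b),
$$Jq_*\ge m_i^2/2-m_i^2/4=m_i^2/4.$$
Now $Jg_0=G(0)-3G(1)+3G(2)-G(3)$, and also $|Jg_0|\le2$ because $|g_0|\le1$. Hence
$$|Jg_0|\le8\max_i m_i\le16(Jq_*)^{1/2}.$$
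Each copy of $u$ contributes at most $19(Jq_*)^{1/2}$, which proves the assertion.

*Step 2: a periodic pair.* Put $a=6\sqrt R/c$ and $W(t)=\sum_{j=1}^l4^{-j}\sin4^jt$. By the theorem of Salem and Zygmund [16], the distribution of $\sqrt{2/l}\,W'$ on $[0,2\pi]$ tends to the standard normal law as $l\to\infty$. Fix $l$ so that $\{|W'|\le3\sqrt R\}$ occupies a fraction at most $a^{-2}$ of a period.

Choose $\kappa\in(2\sqrt R,3\sqrt R)$ such that $\pm\kappa$ are regular values of $W'$. Then $\{|W'|\le\kappa\}$ is a periodic, locally finite union of disjoint nondegenerate intervals $I=[t_I,t_I+3r_I]$. Set
$$g_I(t)=ar_I\,g_*\Bigl(\frac{t-t_I}{r_I}\Bigr),\qquad q_I(t)=a^2r_I^2\,q_*\Bigl(\frac{t-t_I}{r_I}\Bigr).$$
Define $g=W+\sum g_I$, and define $q\in C^1$, up to an affine function, by $q''=1+\sum q_I''$. Since $\int q_I''=2a^2r_I$, the bounded periodic function $\sum q_I''$ has mean at most 1.

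Let $O$ be the union of the open outer thirds of the intervals $I$. Consider first the pair obtained by replacing $u$ and $v$ by zero. Every $t\notin O$ has a side on which $q''=1$ and the limiting slope satisfies $|g'|\ge\kappa$. Indeed, the slope is $W'$ outside the intervals and $W'-2a$ on their middle thirds. By (S1), all these points are $R$-steep.

By (S2) and periodicity, we can now choose $K$ large and $\eta$ small so that, for the actual pair $(g,q)$, all points outside the rescaled copies of $K$ in $O$ are $R$-steep.

On those copies, write $S=1+u'$ and $Z=1+v''$, evaluated at the corresponding point of $K$. Then $aS\ge2\kappa$, so $g'=W'+aS\ge aS/2\ge\kappa$, while $q''=1+a^2Z$. Therefore
$$(g')^2\ge\frac{\kappa^2}2+\frac{a^2S^2}8>2R+\frac{Ra^2Z}2>R\Bigl(1+\frac{q''}2\Bigr).$$
Thus every real point is $R$-steep for $(g,q)$. Any $h$ in (4.1) satisfies $|h|\le2\sup|g|$.

*Step 3: rescaling.* Fix a smooth compactly supported $0\le\chi\le1$, depending only on $T$ and equal to 1 on $[-T-1,T+1]$. With sums over the intervals $I$ that meet $[-N(T+1),N(T+1)]$, put
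$$g_N(t)=\frac{\chi(t)W(Nt)}N+\sum\frac{g_I(Nt)}N,\qquad q_N(t)=\sqrt{1+t^2}+\sum\frac{q_I(Nt)}{N^2},$$
and subtract a constant so that $q_N(0)=0$.

Lemma 3.3 applies to the first terms, with $u_j=\chi\sin(N_jt)/N_j$, $N_j=4^jN$, all $\psi_j=\sqrt{1+t^2}$, and $B$ depending only on $T$. The two sums form a $54\sqrt3$-admissible pair by Remark 3.2. The bound on the mean of $\sum q_I''$ gives $|q_N'|\le2T+6$ for large $N$. This proves (a), with $A$ independent of $R$.

On $[-T-1,T+1]$ we have $g_N(t)=g(Nt)/N$ and $q_N''(t)\le q''(Nt)$. This gives (b) when $N\ge2\sup|g|$.

The bounds on $g_N$ in (c) are immediate. The integral of $\sum q_I''(Nt)$ over an interval of length $|h|$ is at most $|h|+2\pi/N$, and also at most $|h|\sup q''$. This proves the remaining bound. □

**Proposition 4.4.** *Let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0^+$. There is a 1-admissible pair $(\gamma,\psi)$, with $\gamma$ real-valued and $\psi\in C^1$, that satisfies (3.2) and*
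$$\limsup_{h\to0}\frac{|\gamma(t+h)-\gamma(t)|^2}{h^2+\rho_\psi(t,h)}=\infty\qquad\text{for every }t\in\mathbb R.\tag{4.3}$$

**Proof.** Let $A_j$ correspond to $T=j$ in Lemma 4.3, and put $c_j=2^{-j}A_j^{-2}$. We choose successively pairs $(g_j,q_j)$ from that lemma, with parameters $R_j,L_j,N_j$. We set
$$\gamma=\sum_{j\ge1}c_jg_j,\qquad\psi=\sum_{j\ge1}c_jq_j,$$
and denote the partial sums by $\gamma_j,\psi_j$.

Let $\Lambda$ be a Lipschitz constant for $\gamma_{j-1}$ and $\psi_{j-1}'$. Suppose that $h$ satisfies (4.1) for $(g_j,q_j)$ and $R_j$, and put $m=(h^2+\rho_{q_j}(t,h))^{1/2}$. Then
$$|\gamma_j(t+h)-\gamma_j(t)|>(c_j\sqrt{R_j}-\Lambda)m,\qquad h^2+\rho_{\psi_j}(t,h)\le(1+\Lambda)m^2.$$
We can therefore fix $R_j$, before choosing $N_j$, so that all points of $[-j,j]$ are $2j$-steep for $(\gamma_j,\psi_j)$. This also fixes $L_j$.

Put $\varepsilon_j=\sum_{i>j}L_i/N_i$. Whatever the later choices, Lemma 4.3(c) gives
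$$|\gamma-\gamma_j|\le\varepsilon_j,\qquad\rho_\psi(t,h)\le\rho_{\psi_j}(t,h)+h^2+\varepsilon_j|h|.$$
Once $N_j$ is chosen, (S2) thus provides $\eta_j>0$ such that $\varepsilon_j\le\eta_j$ makes all points of $[-j,j]$ $j$-steep for $(\gamma,\psi)$.

Choose $N_j$ so large that $L_j/N_j\le2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}$ and
$$2L_j\min\{h,1/N_j\}\le\min\bigl\{\omega(h),\sqrt{h\omega(h)}\bigr\}\qquad(h>0).\tag{4.4}$$
For $h\le1/N_j$, inequality (4.4) can be met because $\omega(h)/h\to\infty$. For larger $h$ it follows by monotonicity.

The series for $\gamma$ and $\psi'$ converge uniformly. Since $\sum c_jA_j^2=1$, the pair is 1-admissible and $|\psi'|\le1$. Lemma 4.3(c) and (4.4) give the rest of (3.2). Finally, $\varepsilon_j\le\eta_j$ for all $j$, so each $t$ is $j$-steep for all large $j$. The corresponding increments $h$ tend to zero because $\gamma$ is bounded. □

## 5. Necessity of the support condition

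We can now prove the main result.

**Theorem 5.1.** *Let $n,p\ge2$, and let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0^+$. There is a $D$-convex $f:\mathbb R^n\to\mathbb R^p$ of class $C^{1,\omega}$ such that:*

(a) *$\operatorname{lmin}(f,\mathbb R^n)=\operatorname{strl}(2,f,\mathbb R^n)$ is the graph $\Gamma$ of a continuous function on $\mathbb R$, and (2.1) holds with one $\alpha>0$ for all $x_0\in\Gamma$ and $|x-x_0|\le1$;*

(b) *$\operatorname{cert}(f,\mathbb R^n)=\emptyset$;*

(c) *if $x_0\in\Gamma$ and $\Theta:\mathbb R^p\to\mathbb R$ has a quadratic remainder at $f(x_0)$, then $x_0$ is not a strict local minimum of order 2 of $\Theta\circ f$.*

**Proof.** Apply Proposition 3.4 to the pair of Proposition 4.4, adding zero coordinates to $\gamma$ if $n>2$. This gives (a).

Fix $x_0=(t_0,\gamma(t_0))$. By (4.3), there are $h_j\to0$ such that $s_j=|x_{h_j}-x_0|\to0$ and
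$$h_j^2+\rho_\psi(t_0,h_j)=o(s_j^2).\tag{5.1}$$
Statement (c) now follows from Proposition 3.4(c).

Along a subsequence, $v_j=(x_{h_j}-x_0)/s_j$ tends to a unit vector $v$ with first coordinate zero. By Proposition 3.4(b), $v$ is critical. Suppose that $(\lambda,F)$ satisfies Definition 2.2 for $v$. Conditions 1 and 2 give $\lambda\nabla f(x_0)u\ge dF(x_0,u)\ge0$ for every $u$, so $\lambda\nabla f(x_0)=0$. By (3.3),
$$(\lambda e)\rho_\psi(t_0,h_j)\ge F(x_0+s_jv_j)-F(x_0)-s_j\,dF(x_0,v_j)=\bigl(\tfrac12d^2F(x_0,v)+o(1)\bigr)s_j^2.$$
This contradicts (5.1) and condition 3. Points outside $\Gamma$ are excluded by Theorem 2.3, so (b) holds. □

The next result shows that the smoothness cannot be increased. It is in the spirit of the reversals for $C^{1,1}$ data in [4,5]. Convexity allows us to obtain an actual support function.

**Proposition 5.2.** *Let $f$ be $D$-convex with a quadratic remainder at $x_0\in\operatorname{strl}(2,f,\mathbb R^n)$. Then $x_0\in\operatorname{cert}(f,\mathbb R^n)$, and one multiplier serves all critical directions.*

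**Proof.** Put $B=\nabla f(x_0)$ and $\Lambda=\{\lambda\in D^+:\lambda B=0\}$. Take $\bar\lambda$ in the relative interior of $\Lambda$. There is $\varepsilon>0$ such that $\bar\lambda-\varepsilon\lambda\in\Lambda$ for all unit $\lambda\in\Lambda$.

The functions
$$r_s(u)=s^{-2}\bigl(f(x_0+su)-f(x_0)-sBu\bigr)$$
are $D$-convex and take values in $D$. On each ball they are uniformly bounded for small $s>0$. Since $D^+$ contains a basis, they are also uniformly Lipschitz on each ball for small $s$.

Let $v$ be a unit critical direction, and let $y=\lim r_{s_j}(v)$ for some $s_j\to0^+$. Given $z\in\mathbb R^n$ and $d\in D$, the vector $d_j=-s_jBv+s_j^2d$ belongs to $D$, and
$$f(x_0+s_jv+s_j^2z)-f(x_0)+d_j=s_j^2\bigl(y+Bz+d+o(1)\bigr).$$
By (2.1), $|y+Bz+d|\ge\alpha$. Separating $y$ from the cone $-(D+\operatorname{range}B)$ gives a unit $\lambda\in\Lambda$ with $\lambda y\ge\alpha$. As $y\in D$, we obtain $\bar\lambda y\ge\varepsilon\alpha$.

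This holds for every cluster point $y$, so $\bar\lambda r_s(v)\ge\varepsilon\alpha/2$ for all small $s$. Let $L$ be a common Lipschitz constant of these functions $\bar\lambda r_s$ on the unit ball. Define
$$F(x_0+su)=\bar\lambda f(x_0)+s^2\bigl(\varepsilon\alpha/2-L|u-v|\bigr),\qquad s\ge0,\ |u|=1.$$
Then $F\le\bar\lambda f$ near $x_0$. The function $F(x_0+\cdot)-F(x_0)$ is continuous and positively homogeneous of degree 2. Hence $F$ is twice directionally differentiable at $x_0$, with $dF(x_0,\cdot)=0$ and $d^2F(x_0,v)=\varepsilon\alpha>0$. □

Combining the two results gives the threshold.

**Corollary 5.3.** *For $n,p\ge2$ and a modulus $\omega$, the following are equivalent:*

(i) *$\omega(h)=O(h)$ as $h\to0^+$;*

(ii) *$\operatorname{cert}(f,\mathbb R^n)=\operatorname{strl}(2,f,\mathbb R^n)$ for every $D$-convex $f\in C^{1,\omega}$;*

(iii) *$\operatorname{cert}(f,\mathbb R^n)\ne\emptyset$ for every $D$-convex $f\in C^{1,\omega}$ that has a strict local minimum of order 2.*

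**Remark 5.4.** The dimensions in Theorem 5.1 are the least possible. If $p=1$ and $D=\mathbb R_+$, then $F(x)=f(x_0)+\alpha|x-x_0|^2$ is a support at every strict minimum of order 2.

If $n=1$, $f$ is $D$-convex and $v=1$ is critical at $x_0$, then $f(x')-f(x)\in-D$ for $x<x'\le x_0$. No strict minimum can then lie to the left of $x_0$, and the case $v=-1$ is symmetric. So all but at most two strict minima have no critical direction and satisfy Definition 2.2 trivially.

The example also has a consequence for scalar programs. With $C^2$ data and linearly independent active gradients, quadratic growth on the feasible set passes to the augmented Lagrangian for large penalty parameters; see [8,15]. Below $C^{1,1}$, this can fail for all right-hand sides at once.

**Corollary 5.5.** *Let $\omega$ be as in Theorem 5.1. There are convex $f_1,f_2\in C^{1,\omega}$ on $\mathbb R^2$ such that, for every $c\in\mathbb R$, the program*
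$$\min\{f_2(x):f_1(x)\le c\}$$
*has a unique solution $x_0$, which is strict of order 2. The constraint is active, its gradient is nonzero, and the unique multiplier $\nu$ lies in $[1/2,2]$. Nevertheless, for no $r>0$ is $x_0$ an unconstrained strict local minimum of order 2 of*
$$f_2+\frac1{2r}\Bigl[\bigl(\nu+r(f_1-c)\bigr)_+^2-\nu^2\Bigr].$$

**Proof.** For $D=\mathbb R_+^2$ we may take $e=(1,1)$ and $b=(3,-3)$ in (3.5). Let $t_0$ solve $\psi(t_0)+3t_0=c$, and put $x_0=(t_0,\gamma(t_0))$. For feasible $x$, the left side of (2.1) is $(f_2(x)-f_2(x_0))_+$. This gives strictness and, by convexity, uniqueness. The gradients at $x_0$ are $(\psi'(t_0)\pm3,0)$, so $\nu=(3-\psi'(t_0))/(3+\psi'(t_0))$. The augmented Lagrangian is a $C^{1,1}$ function of $f$, and Theorem 5.1(c) applies. □

## 6. Growth of smooth scalarizations

We now determine how much growth survives in a convex problem, with no differentiability assumption. The square root of a logarithm that appears in the proof is familiar from the work of Makarov [13] and of Anderson and Pitt [1] on Bloch and Zygmund functions. The localization to a set follows an idea of Stein and Zygmund [17].

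**Theorem 6.1.** *Let $p\ge2$, let $f:\mathbb R^n\to\mathbb R^p$ be $D$-convex, and let $M$ be convex. There is a set $\mathcal N\subset\mathbb R^p$ of zero $(p-1)$-dimensional Hausdorff measure with the following property. If $x_0\in\operatorname{strl}(2,f,M)$ and $f(x_0)\notin\mathcal N$, there is $\lambda\in D^+\setminus\{0\}$ such that, for every $\eta>0$,*
$$\lambda\bigl(f(x)-f(x_0)\bigr)+|f(x)-f(x_0)|^2\ge\frac{|x-x_0|^2}{\log^{1+\eta}(1/|x-x_0|)}\tag{6.1}$$
*for all $x\in M\setminus\{x_0\}$ sufficiently near $x_0$.*

**Proof.** *Step 1: a parametric problem.* The left side of (2.1) is convex in $x$ and vanishes at $x_0$. Hence (2.1) extends, with a smaller constant, to the closure of each bounded part of $M$. By taking a countable union of exceptional sets, we may assume that $M$ is compact and consider only the points $x_0$ for which (2.1) holds on all of $M$ with a fixed $\alpha$.

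Put $k=p-1$. Choose orthonormal coordinates $(t,z)\in\mathbb R^k\times\mathbb R$ with $(0,1)\in\operatorname{int}D$. Then $D=\{z\ge\sigma(t)\}$ for a finite sublinear function $\sigma$. Write $f=(f_1,f_2)$ accordingly, and set
$$\varphi(x,t)=f_2(x)+\sigma(t-f_1(x)),\qquad\psi(t)=\min_{x\in M}\varphi(x,t).$$
The function $\varphi$ is jointly convex, since its epigraph is described by $(t,z)\in f(x)+D$. The function $\psi$ is convex and Lipschitz. Let $g(t)$ be the minimizer of least norm; $g$ is a bounded Borel function.

Let $t_0=f_1(x_0)$. By (2.1), every $z\ge\varphi(x,t_0)$ satisfies $|z-f_2(x_0)|\ge\alpha|x-x_0|^2$. It follows that $f(x_0)=(t_0,\psi(t_0))$, $g(t_0)=x_0$, and
$$\varphi(x,t_0)\ge\psi(t_0)+\alpha|x-x_0|^2\qquad(x\in M).\tag{6.2}$$

By Alexandrov's theorem, $\psi$ has a second order expansion almost everywhere. Since $\psi$ is Lipschitz, for almost every $t_0$ there is an integer $m$ such that
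$$\psi(t_0+h)\le\psi(t_0)+\nabla\psi(t_0)h+m|h|^2\qquad(h\in\mathbb R^k).\tag{6.3}$$
Fix $m$, and let $E$ be the bounded set of those $t_0=f_1(x_0)$ that satisfy (6.3). The map $t\mapsto(t,\psi(t))$ is Lipschitz, so it suffices to treat all $t_0\in E$ outside a Lebesgue null set.

*Step 2: increments of $g$.* Let $t_0\in E$, and let $\nu$ be a probability measure on $\{|h|\le\delta\}$ with mean zero. Jensen's inequality, (6.2) and (6.3) give
$$\Bigl|\int g(t_0+h)\,d\nu-g(t_0)\Bigr|\le C\delta.$$
Consequently, every signed measure $\nu$ on this ball that annihilates affine functions satisfies
$$\Bigl|\int g(t_0+h)\,d\nu\Bigr|\le C\delta\|\nu\|.\tag{6.4}$$
Indeed, its positive and negative parts have the same mass and barycenter. Add to each an atom of that mass at the opposite of the barycenter, normalize, and subtract the two estimates.

Let $H$ be a smooth even probability density supported in the unit ball. Put $H_j(t)=2^{jk}H(2^jt)$ and $g_j=H_j*H_j*g$. Let $E_j$ be the open $2^{1-j}$-neighborhood of $E$, and define
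$$u_j=(H_{j+1}+H_j)*\Bigl(\mathbf 1_{E_j}\bigl((H_{j+1}-H_j)*g\bigr)\Bigr),\qquad j\ge0.$$
Then $u_j=g_{j+1}-g_j$ near $E$, and all $u_j$ are supported in one ball. By (6.4), $|u_j|\le C2^{-j}$ and $|\nabla^2u_j|\le C2^j$. Integration by parts yields
$$\Bigl|\int\nabla u_i\cdot\nabla u_j\Bigr|\le C2^{-|i-j|}.$$
Thus any sum of $N$ consecutive terms $\nabla u_j$ has squared $L^2$ norm at most $CN$.

We use the Rademacher–Menshov argument. A partial sum of length at most $2^l$ splits into at most $l+1$ dyadic blocks. Applying Cauchy–Schwarz and summing over all dyadic blocks gives
$$\int\max_{N\le2^l}\Bigl|\sum_{j<N}\nabla u_j\Bigr|^2\le C(l+1)^22^l.$$
For $\beta>1/2$, these bounds multiplied by $2^{-2\beta l}$ are summable. Hence, for $t_0\in E$ outside a null set, $\nabla g_N(t_0)=O(N^\beta)$ for every $\beta>1/2$.

If $2^{-N-1}<|h|\le2^{-N}$, the functional
$$g\mapsto g(t_0+h)-g(t_0)-\nabla g_N(t_0)h$$
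is given by a measure of uniformly bounded total variation, supported within $2^{1-N}$ of $t_0$, that annihilates affine functions. By (6.4),
$$|g(t_0+h)-g(t_0)|=O\bigl(|h|\log^\beta(1/|h|)\bigr).\tag{6.5}$$

*Step 3: conclusion.* For such a $t_0$, put $\lambda=(-\nabla\psi(t_0),1)$. Since $\psi(t_0+h)\le\psi(t_0)+\sigma(h)$, we have $\lambda\in D^+$. For $x\in M$ near $x_0$, set $h=f_1(x)-t_0$ and
$$\varepsilon=\lambda(f(x)-f(x_0))=\varphi(x,t_0+h)-\psi(t_0)-\nabla\psi(t_0)h\ge0.$$
Let $s^2$ be the left side of (6.1), with $s\ge0$. Then $|h|\le s$, and $s\to0$ as $x\to x_0$. By convexity and (6.3),
$$\varphi\Bigl(\frac{x+g(t_0-h)}2,t_0\Bigr)\le\psi(t_0)+\frac{\varepsilon+m|h|^2}2.$$
Thus (6.2) gives $|x+g(t_0-h)-2x_0|\le Cs$. Together with (6.5), this yields
$$|x-x_0|\le Cs\log^\beta(1/s).$$
Taking $1<2\beta<1+\eta$ and inverting this estimate proves (6.1). □

The logarithm cannot be avoided, even at a single point and even when the minimal values form an analytic curve. Complex-valued Zygmund functions with everywhere unbounded difference quotients are not new; we recall them from work of D. C. Ullrich. We construct one with the rate that we need.

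**Theorem 6.2.** *Let $n\ge3$ and $p\ge2$. There is a $D$-convex $C^1$ function $f:\mathbb R^n\to\mathbb R^p$ satisfying Theorem 5.1(a) such that $f(\Gamma)$ is a branch of a hyperbola and*
$$\liminf_{x\to x_0}\ \bigl(\Theta(f(x))-\Theta(f(x_0))\bigr)\frac{\log(1/|x-x_0|)}{|x-x_0|^2}<\infty\tag{6.6}$$
*for every $x_0\in\Gamma$ and every real function $\Theta$ with a quadratic remainder at $f(x_0)$.*

**Proof.** Put $a_j=(2j)^{-1/2}$, $\Pi_0=1$, and
$$P_j(\tau)=1+2\mathrm ia_j\cos\tau-a_j^2\cos2\tau,\qquad\Pi_j(t)=\prod_{l=1}^jP_l(8^lt).$$
Since $|P_j(\tau)|^2=1+1/j+\cos^2(2\tau)/(4j^2)$, we have
$$j+1\le|\Pi_j|^2\le2(j+1),\qquad|\Pi_j-\Pi_{j-1}|\le3.$$
The frequencies of $\Pi_j-\Pi_{j-1}$ have absolute values between $8^j/2$ and $3\cdot8^j$. Let $u_j$ be its primitive of mean zero.

By the inequalities of Bernstein and Bohr, a trigonometric polynomial $u$ whose frequencies have absolute values in $[N/2,3N]$ satisfies $C^{-1}N\|u\|_\infty\le\|u'\|_\infty\le CN\|u\|_\infty$. Hence
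$$|u_j|\le C8^{-j},\qquad|u_j'|\le3,\qquad|u_j''|\le C8^j.$$
For $U=\sum u_j$ and $8^{-j-1}<|h|\le8^{-j}$, Taylor's formula for the first $j$ terms gives
$$U(t+h)-U(t)=h\bigl(\Pi_j(t)-1\bigr)+O(h).\tag{6.7}$$

Take $\psi(t)=\sqrt{1+t^2}$ and $\gamma=c\,\psi''U$, identifying $\mathbb C$ with a plane in $\mathbb R^{n-1}$. Since $|\psi'''|+|\psi''''|\le C\psi''$, Lemma 3.3 applies to the functions $\psi''u_j$, with $N_j=8^j$ and all $\psi_j=\psi$. Moreover, $\sum_j\min\{|h|,8^{-j}\}\le C|h|^{3/4}$. For small $c>0$, the pair $(\gamma,\psi)$ is therefore 1-admissible and satisfies (3.2) with $\omega(h)=\sqrt h$.

Let $f$ be given by Proposition 3.4. Then $f(\Gamma)=\{\sqrt{1+t^2}\,e+tb:t\in\mathbb R\}$. By (6.7), at every $t_0$ the distance $r=|x_h-x_0|$ satisfies $r^2\ge c'h^2\log(1/|h|)$ for small $h$, with $c'>0$ depending on $t_0$. As $r\ge|h|$, we obtain $h^2\le Cr^2/\log(1/r)$.

If $x_0$ is a local minimum of $\Theta\circ f$, Proposition 3.4(c) gives (6.6), because $\rho_\psi(t_0,h)\le h^2/2$. Otherwise the lower limit is at most zero. □

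For $p=2$, the set $f(\Gamma)$ has positive length. Hence the exponent $1+\eta$ in Theorem 6.1 cannot be replaced by any number smaller than 1, even if arbitrary $C^{1,1}$ scalarizations are allowed. The endpoint $\eta=0$ is not decided by these results.
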